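\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}[2]{\mathbb{D}\left({#1}\,\middle\|\,{#2}\right)}

\begin{document}

\title{A Sharp Relative Entropy Test for Strong Solutions under Picard's Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
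\maketitle

\begin{abstract}
A scalar stochastic differential equation with additive Brownian noise and a measurable non-anticipative drift of linear growth has a solution that is unique in law, but it may have no strong solution. Let $D_n$ be the relative entropy of the law of its $n$-th Picard iterate with respect to the law of the solution. We ask whether these numbers can certify that a strong solution exists, and we find an exact test. If $\sum_n D_n^{1/4}<\infty$, then a strong solution exists and the iterates converge to it almost surely. Conversely, for every positive non-increasing sequence with $\sum_n d_n^{1/4}=\infty$, there is a bounded continuous drift with $D_n\le d_n$ for all $n$ and with no strong solution. For $d_n=n^{-\rho}$ with $0<\rho<4$, this drift can be H\"older continuous in the path of every order below one. We also show that if the iterates converge to the solution in distribution, then they do so in relative entropy, and the mutual information of the associated Gaussian feedback channel converges. The drift may depend on an independent square-integrable message, in which case all laws are taken jointly with the message.
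\end{abstract}

\section{Introduction}

Fix $T>0$, and for $\psi\in C[0,T]$ write $\|\psi\|_t=\sup_{s\le t}|\psi(s)|$. Let $W$ be a standard Brownian motion, and let $\xi$, the \emph{message}, be a continuous process independent of $W$ with $\E\|\xi\|_T^2<\infty$. We study the stochastic differential equation (SDE)
\begin{equation}\label{sde}
dY(t)=f(t,\xi,Y)\,dt+dW(t),\quad 0\le t\le T,\qquad Y(0)=0 .
\end{equation}
Here $f:[0,T]\times C[0,T]\times C[0,T]\to\real$ is \emph{non-anticipative}: it is Borel measurable, and $f(t,\varphi,\psi)$ depends only on the restrictions of $\varphi$ and $\psi$ to $[0,t]$. Our only other assumption on $f$ is the following.
\begin{enumerate}
\item[\textbf{(G)}] (Linear Growth) For some $L>0$ and all $t,\varphi,\psi$,
\[
|f(t,\varphi,\psi)|^2\le L\left(1+\|\varphi\|_t^2+\|\psi\|_t^2\right).
\]
\end{enumerate}
Picard's iteration for (\ref{sde}) is given by $Y^{(0)}\equiv0$ and
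\begin{equation}\label{picard}
Y^{(n)}(t)=\int_0^tf\big(s,\xi,Y^{(n-1)}\big)\,ds+W(t),\qquad n\ge1 .
\end{equation}

Ng and Han~\cite{NgHan} showed that when $f$ is also uniformly Lipschitz in $\psi$, the law of $Y^{(n)}$ converges to that of $Y$ in relative entropy. They deduced this from the $L^2$ convergence of $Y^{(n)}$ to the strong solution. The relative entropy, however, makes sense when there is no strong solution to converge to. Under \textbf{(G)} alone, Girsanov's theorem gives a weak solution of (\ref{sde}) whose joint law $\mu_{\xi,Y}$ with the message is unique, so that
\[
D_n:=\D{\mu_{\xi,Y^{(n)}}}{\mu_{\xi,Y}},\qquad n\ge1,
\]
is always defined. If $f$ does not depend on the message, this is exactly the quantity $\D{\mu_{Y^{(n)}}}{\mu_Y}$ of~\cite{NgHan}. On the other hand, Tsirelson~\cite{Tsirelson} found a bounded $f$ for which $Y$ is not a function of $W$.

We may therefore ask whether the implication of~\cite{NgHan} can be reversed. \emph{Does relative entropy convergence of Picard's iteration force a strong solution to exist? If not, does a fast enough rate?} Each $D_n$ involves the law of a single iterate, and makes no reference to how that iterate is coupled with $W$ or with the other iterates. Nevertheless a fast enough rate does suffice, and our main result says exactly how fast it must be.

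\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item[1)] Suppose that $f$ satisfies \textbf{(G)} and that
\[
\sum_{n\ge1}D_n^{1/4}<\infty .
\]
Then (\ref{sde}) has a unique strong solution $Y$, and $\|Y^{(n)}-Y\|_T\to0$ almost surely and in $L^2$. If moreover $\E\|\xi\|_T^4<\infty$, then
\begin{equation}\label{tail}
\left(\E\|Y^{(n)}-Y\|_T^2\right)^{1/2}\le C\sum_{k\ge n-1}D_k^{1/4},\qquad n\ge2,
\end{equation}
where $C$ depends only on $L$, $T$ and $\E\|\xi\|_T^4$.
\item[2)] Let $d_1\ge d_2\ge\dots>0$ satisfy $\sum_nd_n^{1/4}=\infty$. Then there is a bounded, jointly continuous, non-anticipative $f=f(t,\psi)$ such that
\[
D_n\le d_n\quad\text{for all }n\ge1,
\]
while (\ref{sde}) has no strong solution and no subsequence of $\{Y^{(n)}\}$ converges in probability. If $\inf_nn^{\rho}d_n>0$ for some $\rho<4$, then $f$ can also be taken H\"older continuous in $\psi$ of every order below one, uniformly in $t$.
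\end{enumerate}
\end{theorem}

In particular, the critical polynomial rate is $n^{-4}$.

\begin{corollary}
Under \textbf{(G)}, the rate $D_n=O\big(n^{-4}(\log n)^{-\rho}\big)$ guarantees a strong solution if and only if $\rho>4$.
\end{corollary}

Our second result describes relative entropy convergence when no rate is assumed. For Picard's iterates it is no stronger than convergence in distribution.

\begin{theorem}\label{equiv}
Suppose that $f$ satisfies \textbf{(G)}. The following are equivalent:
\begin{enumerate}
\item[a)] $\mu_{\xi,Y^{(n)}}\to\mu_{\xi,Y}$ weakly;
\item[b)] $D_n\to0$;
\item[c)] $\|Y^{(n+1)}-Y^{(n)}\|_T\to0$ in probability.
\end{enumerate}
Moreover, $\{Y^{(n)}\}$ converges in probability if and only if these conditions hold and (\ref{sde}) has a strong solution. The limit is then that solution, and the convergence also holds in $L^2$.
\end{theorem}

The fourth root in Theorem~\ref{main} can be explained as follows. The number $2D_n$ is the energy of that part of the step $Y^{(n+1)}-Y^{(n)}$ which can be predicted causally from $\xi$ and $Y^{(n)}$. If the whole step could be predicted, a step of size $\varepsilon$ would cost entropy of order $\varepsilon^2$, and $\sum_n D_n^{1/2}<\infty$ would be enough. But $Y^{(n)}$ need not determine $W$, so the direction of a step can be hidden. An identity special to Picard's iteration shows that even a hidden step leaves a trace of order $\varepsilon^4$ in $D_{n-1}+D_n$. The example in 2) leaves no more than this trace, along steps whose sizes have an infinite sum.

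Earlier convergence results for Picard's iteration beyond the Lipschitz case concern strongly well-posed equations. Yamada~\cite{Yamada} and Taniguchi~\cite{Taniguchi} assume a modulus of continuity of Osgood type. For H\"older drifts depending on the current state, convergence follows from regularization by noise; see~\cite{BDG}, and see~\cite{WHLY} for fractional-factorial rates. The closest predecessor of Theorem~\ref{equiv} is due to Bahlali, Mezerdi and Ouknine~\cite{BMO}. For continuous coefficients and under pathwise uniqueness, they show that the iterates converge exactly when consecutive differences tend to zero. The last assertion of Theorem~\ref{equiv} contains a version of this for measurable path-dependent drifts. The link between entropy and strong solutions goes back to \"Ust\"unel~\cite{Ustunel}, who proved that an adapted shift satisfying Girsanov's theorem is invertible exactly when its entropy equals its energy. That criterion is an equality for one shift, whereas Theorem~\ref{main} concerns a rate along a sequence of shifts that need not be invertible. Our example is built on Tsirelson's chain of fractional parts, and we rule out a strong solution by the usual Fourier argument for that chain (see~\cite{Yor}). What is added is a mechanism that controls the iterates, since for Tsirelson's own drift $D_n$ does not tend to zero (Remark~\ref{rem-ts}). We know of no earlier condition on the rate of convergence of the laws of the iterates that implies strong existence.

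The equation in~\cite{NgHan} also carries a diffusion coefficient $g(t,Y)$, and we have taken $g\equiv1$. The reason is that for general $g$ the $n$-th iterate has quadratic variation $\int_0^\cdot g^2(s,Y^{(n-1)})\,ds$, so that $D_n=\infty$ unless this agrees almost surely with $\int_0^\cdot g^2(s,Y^{(n)})\,ds$.

Section~\ref{prelim} collects the entropy formulas we need, and Section~\ref{proofs} proves the two theorems. Section~\ref{info} removes the Lipschitz condition from the mutual information theorem of~\cite{NgHan}, replacing it by convergence in distribution. Three technical proofs are in the appendices.

\section{Preliminaries}\label{prelim}

\subsection{Notations}

We write $\mu_X$ for the law of $X$, and $\F^X_t$ for the $\sigma$-algebra generated by the path of $X$ up to time $t$ and the null sets. The integral of a function $G$ against a measure $\mu$ is $\mu(G)$. The relative entropy $\D{\mu'}{\mu}$ equals $\mu'(\log (d\mu'/d\mu))$ if $\mu'\ll\mu$, and $\infty$ otherwise.

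On every filtered space $(\Omega,\F,\{\F_t\},\p)$ that we consider, $W$ is an $\{\F_t\}$-Brownian motion, and $\xi$ is $\F_0$-measurable with its given law. A \emph{solution} is a continuous adapted process satisfying (\ref{sde}) on such a space. It is \emph{strong} if it is adapted to $\{\F^{\xi,W}_t\}$. We abbreviate
\[
\mu=\mu_{\xi,Y},\qquad \mu^{(n)}=\mu_{\xi,Y^{(n)}},\qquad \nu=\mu_\xi\times\mu_W,\qquad f^{(n)}(t)=f\big(t,\xi,Y^{(n)}\big).
\]

Let $\Gamma=1+\|\xi\|_T+\|W\|_T$. By \textbf{(G)} and induction, $\|Y^{(n)}\|_t\le(1+\sqrt L\,T)\Gamma e^{\sqrt L\,t}$. Hence there is $C=C(L,T)$ with
\begin{equation}\label{apriori}
\|Y^{(n)}\|_T+\sup_{t\le T}|f^{(n)}(t)|\le C\Gamma\qquad\text{for all }n\ge0 .
\end{equation}
By Gronwall's inequality, the same bound holds for any solution and its drift.

\subsection{Absolute Continuity and Entropy Formulas}

On $C[0,T]^2$ define
\[
\cE(\varphi,\psi)=\int_0^Tf^2(t,\varphi,\psi)\,dt,\qquad
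\cM(\varphi,\psi)=\int_0^Tf(t,\varphi,\psi)\,d\psi(t)-\cE(\varphi,\psi),
\]
where the It\^o integral is taken under $\nu$, and define
\[
U(\varphi,\psi)=\psi-\int_0^\cdot f(t,\varphi,\psi)\,dt .
\]
We use two classical facts, each applied conditionally on $\xi$.

First, under \textbf{(G)} a solution exists, the law $\mu$ is unique, and $d\mu/d\nu=\exp(\cM+\cE/2)$; see~\cite[Sections 3.5.D and 5.3.B]{KS}. Since $W=U(\xi,Y)$, the law of $(\xi,Y,W)$ is unique too. Consequently, if one solution is strong, then every solution is the same function of $(\xi,W)$.

Second, let $Z=W+\int_0^\cdot u\,dt$, where $u$ is progressively measurable and $\E\int_0^Tu^2dt<\infty$. Put $\hat u(t)=\E[u(t)\mid\sigma(\xi)\vee\F^Z_t]$. Then $\mu_{\xi,Z}\ll\nu$, and
\begin{gather}
\D{\mu_{\xi,Z}}{\nu}=\frac12\,\E\int_0^T\hat u^2(t)\,dt,\label{ent-W}\\
\cM(\xi,Z)=\int_0^Tf(t,\xi,Z)\,dW(t)+\int_0^Tf(t,\xi,Z)\big(u(t)-f(t,\xi,Z)\big)\,dt;\label{M-eval}
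\end{gather}
see~\cite[Chapter 7 and Lemma 4.10]{LS}. Taking $Z=Y$ in (\ref{M-eval}) gives $\mu(\cM)=0$. Subtracting $\E[(\cM+\cE/2)(\xi,Z)]$ from (\ref{ent-W}) gives
\begin{equation}\label{ent-Y}
\D{\mu_{\xi,Z}}{\mu}=\frac12\,\E\int_0^T\big(\hat u(t)-f(t,\xi,Z)\big)^2dt\le\frac12\,\E\int_0^T\big(u(t)-f(t,\xi,Z)\big)^2dt .
\end{equation}

\subsection{Relative Entropy Inequalities}

Pinsker's inequality says that $|\mu'(G)-\mu(G)|^2\le2\,\D{\mu'}{\mu}$ for probability measures $\mu',\mu$ and $|G|\le1$. For square-integrable $G$ we use instead
\begin{equation}\label{hellinger}
|\mu'(G)-\mu(G)|^2\le2\big(\mu'(G^2)+\mu(G^2)\big)\,\D{\mu'}{\mu}.
\end{equation}
This follows from the Cauchy--Schwarz inequality and the standard bound $\int(\sqrt{d\mu'}-\sqrt{d\mu})^2\le\D{\mu'}{\mu}$.

The next proposition, proved in Appendix~\ref{app-hidden}, bounds the entropy cost of an error in the drift whose amplitude has conditional mean close to zero.

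\begin{proposition}\label{hidden}
Let $f=f(t,\psi)$ be bounded, and let $Z=W+\int_0^\cdot u\,dt$ with $u$ bounded and progressively measurable. Let $\tau\in[0,T]$ and $\varepsilon\in(0,1]$. Suppose that
\[
u(t)-f(t,Z)=V\,a(t)+r(t),
\]
where $V$ is $\F_\tau$-measurable with $|V|\le1$, and $a$ is $\{\F^Z_t\}$-progressively measurable with $\int_0^Ta^2dt\le\varepsilon^2$. Then
\[
\D{\mu_Z}{\mu_Y}\le2\varepsilon^4+\varepsilon^2\,\E\big|\E[V\mid\F^Z_\tau]\big|+3\,\E\int_0^Tr^2dt .
\]
\end{proposition}

\section{Proofs of Theorems~\ref{main} and~\ref{equiv}}\label{proofs}

\subsection{An Identity for the Energy of a Step}

For $n\ge1$ let
\[
R_n=\E\int_0^T\big(f^{(n)}(t)-f^{(n-1)}(t)\big)^2dt .
\]
By (\ref{ent-Y}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{easy}
2D_n\le R_n,\qquad \E\|Y^{(n+1)}-Y^{(n)}\|_T^2\le TR_n .
\end{equation}
Although $R_n$ is defined through the joint law of two iterates, it is determined by $\mu^{(n-1)}$ and $\mu^{(n)}$.

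\begin{lemma}\label{identity}
For $n\ge1$,
\[
R_n=\mu^{(n-1)}(\cE)-\mu^{(n)}(\cE)-2\mu^{(n)}(\cM).
\]
If $\E\|\xi\|_T^4<\infty$, then $R_n\le C\big(\sqrt{D_{n-1}}+\sqrt{D_n}\big)$ for $n\ge2$, where $C$ depends only on $L$, $T$ and $\E\|\xi\|_T^4$.
\end{lemma}

\begin{proof}
By (\ref{M-eval}),
\begin{equation}\label{M-n}
\cM\big(\xi,Y^{(n)}\big)=\int_0^Tf^{(n)}dW+\int_0^Tf^{(n)}\big(f^{(n-1)}-f^{(n)}\big)\,dt,
\end{equation}
and the stochastic integral has mean zero by (\ref{apriori}). The identity follows on integrating
\[
\big(f^{(n-1)}-f^{(n)}\big)^2=\big(f^{(n-1)}\big)^2-\big(f^{(n)}\big)^2-2f^{(n)}\big(f^{(n-1)}-f^{(n)}\big).
\]
Since $\mu(\cM)=0$, it can be rewritten as
\[
R_n=\big(\mu^{(n-1)}-\mu\big)(\cE)-\big(\mu^{(n)}-\mu\big)(\cE+2\cM).
\]
By (\ref{apriori}) and (\ref{M-eval}), the second moments of $\cE$ and $\cM$ under $\mu$ and under each $\mu^{(n)}$, $n\ge1$, are at most $C\,\E\Gamma^4$. Now apply (\ref{hellinger}).
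\end{proof}

\subsection{Proof of Theorem~\ref{equiv}}

By (\ref{apriori}) and (\ref{ent-W}), $\sup_{n\ge1}\D{\mu^{(n)}}{\nu}<\infty$. The densities $d\mu^{(n)}/d\nu$ are therefore uniformly integrable. By the Dunford--Pettis theorem, every subsequence of $\{\mu^{(n)}\}$ has a further subsequence that converges \emph{setwise}, that is, against every bounded measurable function.

Assume a). Every setwise limit point equals $\mu$, so $\mu^{(n)}\to\mu$ setwise. The variables $\cE(\xi,Y^{(n)})$ are dominated by $C\Gamma^2$. By (\ref{M-n}), $\cM(\xi,Y^{(n)})$ is the sum of a term bounded in $L^2$ and a term dominated by $C\Gamma^2$. Both sequences are thus uniformly integrable, and truncation gives
\begin{equation}\label{moments}
\mu^{(n)}(\cE)\to\mu(\cE),\qquad\mu^{(n)}(\cM)\to\mu(\cM)=0 .
\end{equation}
Lemma~\ref{identity} yields $R_n\to0$, and then b) and c) follow from (\ref{easy}). Also, b) implies a) by Pinsker's inequality.

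Assume c). By (\ref{picard}),
\begin{equation}\label{U-n}
U\big(\xi,Y^{(n)}\big)=W-\big(Y^{(n+1)}-Y^{(n)}\big)\longrightarrow W\quad\text{in probability.}
\end{equation}
Let $\mu'$ be the setwise limit of a subsequence of $\{\mu^{(n)}\}$. Take $s<t$, $x\in\real$, and a bounded measurable function $G$ of $(\varphi,\psi|_{[0,s]})$. Along the subsequence,
\[
\mu'\big(Ge^{\ii x(U(t)-U(s))}\big)=\lim\E\big[G(\xi,Y^{(n)})e^{\ii x(W(t)-W(s))}\big]=e^{-x^2(t-s)/2}\mu'(G).
\]
So under $\mu'$ the process $U$ is a Brownian motion for the filtration generated by $\varphi$ and the past of $\psi$. Thus $\mu'$ is the law of a solution, and $\mu'=\mu$. This proves a).

For the last assertion, note that convergence in probability implies c). We may therefore assume a)--c) in both directions. By b) and Pinsker's inequality, the law of $(\xi,Y^{(n)},U(\xi,Y^{(n)}))$ converges in total variation to $\mu_{\xi,Y,W}$. With (\ref{U-n}) this gives
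\begin{equation}\label{triple}
\mu_{\xi,Y^{(n)},W}\to\mu_{\xi,Y,W}\quad\text{weakly.}
\end{equation}

Suppose that a subsequence of $\{Y^{(n)}\}$ converges in probability to $Y^\infty$. Then $Y^\infty$ is adapted to $\{\F^{\xi,W}_t\}$. By (\ref{triple}), $(\xi,Y^\infty,W)$ has the law $\mu_{\xi,Y,W}$, so $U(\xi,Y^\infty)=W$ almost surely. Hence $Y^\infty$ is a strong solution.

Conversely, let $Y=\Phi(\xi,W)$ be a strong solution. Given $\delta>0$, choose a continuous map $\Phi_\delta:C[0,T]^2\to C[0,T]$ with $\E[\|Y-\Phi_\delta(\xi,W)\|_T\wedge1]<\delta$. Applying (\ref{triple}) to the function $\|\psi-\Phi_\delta(\varphi,w)\|_T\wedge1$ gives
\[
\limsup_{n\to\infty}\E\big[\|Y^{(n)}-Y\|_T\wedge1\big]\le2\delta .
\]
So $Y^{(n)}\to Y$ in probability, and in $L^2$ by (\ref{apriori}). \qed

\begin{remark}\label{rem-ts}
Conditions a)--c) can fail for a bounded drift. Take times $T=u_0>u_1>\cdots$ decreasing to $0$. On $(u_{k+1},u_k]$, Tsirelson's drift is the fractional part of the mean slope of $\psi$ over $[u_{k+2},u_{k+1}]$. On that interval, $f^{(n)}-f^{(n-1)}$ is congruent modulo $1$ to the mean slope of $W$ over $[u_{k+n+1},u_{k+n}]$. This slope is asymptotically uniform modulo $1$, so $R_n\not\to0$. By the proof above, a) fails.
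\end{remark}

\subsection{Proof of 1) of Theorem~\ref{main}}

Suppose first that $\E\|\xi\|_T^4<\infty$. By (\ref{easy}) and Lemma~\ref{identity}, for $n\ge2$,
\[
\sum_{k\ge n}\left(\E\|Y^{(k+1)}-Y^{(k)}\|_T^2\right)^{1/2}\le\sum_{k\ge n}\sqrt{TR_k}\le C\sum_{k\ge n-1}D_k^{1/4}<\infty .
\]
Hence $Y^{(n)}$ converges uniformly on $[0,T]$, almost surely and in $L^2$. Theorem~\ref{equiv} identifies the limit as the strong solution, and (\ref{tail}) follows.

In general, condition on an event $S=\{\|\xi\|_T\le x\}$ of positive probability. This gives the same equation with a bounded message. By the equality in (\ref{ent-Y}), its relative entropies are at most $D_n/\p(S)$. So $Y^{(n)}$ converges almost surely on $S$. Letting $x\to\infty$ and applying Theorem~\ref{equiv} completes the proof. \qed

\subsection{Proof of 2) of Theorem~\ref{main}}

We first describe the idea. The drift acts on infinitely many blocks of time accumulating at $T/2$, and block $j$ produces an output $\theta_j$. For the solution, on an event of positive probability, the outputs eventually obey Tsirelson's relation $\theta_j\equiv\omega_j+\theta_{j+1}$ modulo $1$, where $\omega_j$ is the noise in block $j$. Each block also contains a delay line. At the start of the iteration a schedule is written into this line, and afterwards it is read out at one entry per iteration. The schedules switch the links of the chain on one at a time and very slowly. Each output moves by an amount that cannot be predicted from the current iterate.

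We write $x\equiv x'$ if $x-x'$ is an integer, and $\langle x\rangle$ for the number in $[-\frac12,\frac12)$ congruent to $x$. For $0<\sigma\le\frac12$, let $\cN_\sigma$ be the set of reals at distance less than $\sigma/2$ from $\frac12+\mathbb Z$. Multiplying $\langle\cdot\rangle$ by a cutoff, we obtain a smooth $1$-periodic function $\kappa_\sigma$ with
\[
\kappa_\sigma=\langle\cdot\rangle\ \text{ off }\cN_\sigma,\qquad|\kappa_\sigma|\le\tfrac12,\qquad|\kappa_\sigma'|\le K\sigma^{-1},\qquad|\kappa_\sigma''|\le K\sigma^{-2},
\]
where $K\ge1$ is an absolute constant. Put
\[
h_j=\kappa_{2^{-j}},\qquad A_j=j\,(2^{j+1}K)^j,\qquad j\ge1 .
\]
A Gaussian variable of variance at least $1$, reduced modulo $1$, has density at most $2$. As the variance tends to infinity, this density tends to $1$ uniformly, whatever the mean.

We will need the following Taylor estimate, proved in Appendix~\ref{app-taylor}.

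\begin{lemma}\label{taylor}
Fix $j\ge2$, $c\in[0,1]$ and $\vartheta_2,\dots,\vartheta_j\in\real$. For $x\in\real^j$ put $\delta_{j,i}=x_i$, and for $1\le i\le l<j$ define recursively
\begin{align*}
\delta_{l,i}&=c\,\big[h_l(\vartheta_{l+1}+\delta_{l+1,i+1})-h_l(\vartheta_{l+1}+\delta_{l+1,1})\big],\\
G_l(x)&=c\,\big[h_l(\vartheta_{l+1}+\delta_{l+1,1})-h_l(\vartheta_{l+1})\big].
\end{align*}
Suppose that $\max_i|x_i|\le\varepsilon/A_j$. Then $a_l:=\nabla G_l(0)\cdot x$ is a continuous function of $c,\vartheta_{l+1},\dots,\vartheta_j$ and $x$, and
\[
|a_l|\le\varepsilon/j,\qquad|G_l(vx)-va_l|\le\varepsilon^2/j^2\quad\text{for }|v|\le1 .
\]
\end{lemma}

The rest of the proof has six steps.

\paragraph{Step 1.} We choose the parameters and pass to a discrete system.

Define $\varepsilon_n>0$ by $\varepsilon_n^4=d_n/(50\max\{1,d_1\})$. This sequence is non-increasing and bounded by $1$, and $\sum_n\varepsilon_n=\infty$. It is enough to achieve $D_n\le50\,\varepsilon_n^4$.

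Starting from $M_1=4$, define for $j\ge1$
\begin{gather*}
\lambda_j(n)=\max\Big\{0,\ 1-\frac1{jA_j}\sum_{M_j<m\le n}\varepsilon_{m+j}\Big\},\qquad n\ge1,\\
N_j=\min\{n:\lambda_j(n)=0\},\qquad M_{j+1}=N_j+j+5 .
\end{gather*}
Each $N_j$ is finite because $\sum_n\varepsilon_n=\infty$. Note that $\lambda_j(n)=1$ for $n\le M_j$ and $\lambda_j(n)=0$ for $n\ge N_j$. Put
\[
\eta_j=\varepsilon_{M_{j+1}}^4,\qquad\sigma_j=\frac{2^{-j}\eta_j}{4N_j^2},\qquad q_j=\kappa_{\sigma_j},\qquad j\ge1,
\]
and set $N_0=3$, $\eta_0=\eta_1$. Finally, choose any numbers
\begin{equation}\label{scale}
s_j\ge4^{j+1}N_j^2/\eta_j,\qquad j\ge0 .
\end{equation}

Let $t_j=T/2+2^{-j}T$ for $j\ge1$. \emph{Block $j$} is the interval $[t_{j+1},t_j]$, and \emph{block $0$} is $[0,T/2]$. Divide block $j$ into $N_j$ equal \emph{cells}. For $j\ge1$ we label them $(j,N_j),\dots,(j,2),(j,1)$ from left to right. For a cell $k=[u,u']$ of block $j\ge0$, let $b_k$ be the tent function of height $2$ on $k$ that vanishes at $u$ and $u'$, and let
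\[
y_k(\psi)=s_j\,\frac{\psi(u')-\psi(u)}{\sqrt{u'-u}} .
\]
The drift will be
\begin{equation}\label{drift}
f(t,\psi)=\frac{b_k(t)}{s_j\sqrt{u'-u}}\,F_k\big(y(\psi)\big),\qquad t\in k .
\end{equation}
Here $F_k$ will be a smooth function of finitely many coordinates, all belonging to cells to the left of $k$, with $|F_k|\le N_j$. The cells of block $j$ have length $2^{-j-1}T/N_j$, so (\ref{scale}) gives
\begin{equation}\label{small}
|f(t,\psi)|\le2^{-j}\eta_j/\sqrt T\qquad\text{on block }j .
\end{equation}
Hence $f$ is bounded, non-anticipative and jointly continuous.

Write $w=y(W)$ and $y^{(n)}=y(Y^{(n)})$. The coordinates of $w$ are independent centred Gaussian variables, of variance $s_j^2\ge1$ in block $j$. Since $b_k$ has average $1$ on $k$, the iteration (\ref{picard}) gives
\begin{equation}\label{discrete}
y^{(0)}=0,\qquad y^{(n)}=w+F\big(y^{(n-1)}\big).
\end{equation}

\paragraph{Step 2.} We define the functions $F_k$.

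Block $0$ serves as a clock. Denote its coordinates, from left to right, by $z=(z_1,z_2,z_3)$, and take the corresponding $F_k$ to be $0$, $\sin z_1$ and $\sin z_2$. Let $\zeta$ be the part of $w$ in block $0$. By (\ref{discrete}), $z^{(n)}=\Lambda_{\min\{n,3\}}(\zeta)$ for $n\ge1$, where $\Lambda_1$ is the identity and
\begin{align*}
\Lambda_2(\zeta)&=\big(\zeta_1,\ \zeta_2+\sin\zeta_1,\ \zeta_3+\sin\zeta_2\big),\\
\Lambda_3(\zeta)&=\big(\zeta_1,\ \zeta_2+\sin\zeta_1,\ \zeta_3+\sin(\zeta_2+\sin\zeta_1)\big).
\end{align*}
These maps are diffeomorphisms of $\real^3$, and they send $(\pi/2,0,0)$ to three distinct non-zero points. Fix a closed ball $B$ centred at $(\pi/2,0,0)$ such that $B$, $\Lambda_2B$, $\Lambda_3B$ and $\{0\}$ are disjoint. Choose smooth compactly supported functions $\alpha,\beta,\chi:\real^3\to[0,1]$ as follows:
\begin{itemize}
\item $\alpha=1$ on $B$, and $\beta=1$ on $\Lambda_2B\cup\Lambda_3B$;
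\item the supports of $\alpha$ and $\beta$ are disjoint and do not contain $0$;
\item $\chi$ is supported in $B$ and equals $1$ near its centre.
\end{itemize}
Put $\gamma=\chi\circ\Lambda_3^{-1}$ and $c=\chi(\zeta)$. Then $\gamma(z^{(n)})=c$ for all $n\ge3$. On the event $\{c>0\}$,
\begin{equation}\label{phases}
(\alpha,\beta,\gamma)\big(z^{(n)}\big)=
\begin{cases}(1,0,0),&n=1,\\(0,1,0),&n=2,\\(0,1,c),&n\ge3.\end{cases}
\end{equation}

Now let $j\ge1$. Write $\theta_j=y_{j,1}$ and $\Sigma_j=\sum_{i=1}^{N_j}y_{j,i}$, and use the convention $y_{j,N_j+1}=0$. Define the following functions of $y$:
\begin{gather*}
v_j=q_j\big(\chi(z)\,h_j(\Sigma_{j+1}+\Sigma_{j+2})-\Sigma_{j+1}\big),\\
p_{j,2}=q_j(\Sigma_{j+1}),\qquad p_{j,i}=-\lambda_j(i+1)\,v_j\quad(i\ge3),\\
\ell_{j,i}=q_j\Big(\sum_{i<m\le N_j}y_{j,m}\Big)+p_{j,i}\quad(2\le i\le N_j),\qquad\ell_{j,1}=-\sum_{i=2}^{N_j}\ell_{j,i}.
\end{gather*}
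Note that $p_{j,i}=0$ for $i\ge N_j-1$. We set
\begin{equation}\label{F}
F_{j,i}=\alpha(z)\,\ell_{j,i}+\beta(z)\,q_j(y_{j,i+1})+\one_{\{i=1\}}\,\gamma(z)\,h_j(\theta_{j+1}).
\end{equation}
The first term writes the schedule $p_{j,\cdot}$, the second shifts it along the block, and the third is the link of Tsirelson's chain. Each $F_{j,i}$ involves only cells to the left of $(j,i)$, and $|F_{j,i}|\le N_j$, as required in Step 1.

\paragraph{Step 3.} We compute the iterates.

The first lemma says that in each block everything except the link eventually stops changing.

\begin{lemma}\label{freeze}
For $j\ge1$ and $1\le i\le N_j$, the quantity
\[
F_{j,i}\big(y^{(n)}\big)-\one_{\{i=1\}}\,c\,h_j\big(\theta^{(n)}_{j+1}\big)
\]
is the same for all $n\ge N_j+3$.
\end{lemma}

\begin{proof}
We claim that for $n\ge4$ this quantity is a function of $(y^{(n)}_{j,m})_{m>i}$, where the function may depend on $w$ but not on $n$. This is clear if $\alpha(z^{(3)})=0$. Otherwise $\beta(z^{(3)})=\gamma(z^{(3)})=0$. Since $\sum_i\ell_{l,i}=0$, we then have $\Sigma_l(y^{(n)})=\Sigma_l(w)$ for all $l\ge1$ and $n\ge4$. So the numbers $p_{j,m}(y^{(n)})$ do not depend on $n\ge4$, which proves the claim. By (\ref{discrete}) and downward induction on $i$, the quantity is constant for $n\ge N_j+4-i$.
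\end{proof}

Next put
\[
\bar w_{j,i}=\sum_{i\le m\le N_j}w_{j,m},\qquad\omega_j=\bar w_{j,1},\qquad V_j=v_j(w),\qquad P_{j,i}=p_{j,i}(w).
\]
Let $E_j$ be the event that $\cN_{\sigma_j}$ contains at least one of the numbers
\[
\omega_{j+1},\qquad c\,h_j(\omega_{j+1}+\omega_{j+2})-\omega_{j+1},\qquad\bar w_{j,i}+P_{j,m}\quad(2\le i,m\le N_j).
\]
There are at most $N_j^2$ of these, and each has density at most $4$ modulo $1$. For the last kind, this holds because $P_{j,m}$ is independent of $\bar w_{j,i}$. For the second, condition on $c$. The pair $(\omega_{j+1},\omega_{j+2})$ has density at most $4$ on the torus, and for a uniform pair the expression is uniform modulo $1$. Thus $\p(E_j)\le2^{-j}\eta_j$. The events
\[
\Omega_j=\{c>0\}\setminus\bigcup_{l\ge j}E_l
\]
increase with $j$, and
\begin{equation}\label{bad}
\p\big(\{c>0\}\setminus\Omega_j\big)\le\eta_j .
\end{equation}

\begin{lemma}\label{traj}
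On $\Omega_j$, for $3\le n\le M_{j+1}$,
\[
\theta_j^{(n)}\equiv\omega_j+\omega_{j+1}+\big(1-\lambda_j(n)\big)V_j .
\]
\end{lemma}

\begin{proof}
Since $F(0)=0$, we have $y^{(1)}=w$. On $\Omega_j$, every argument of $q_j$ met below lies outside $\cN_{\sigma_j}$, where $q_j(x)\equiv x$. By (\ref{phases}), for $2\le i\le N_j$ we have $y^{(2)}_{j,i}=w_{j,i}+\ell_{j,i}(w)$, and $y^{(n)}_{j,i}=w_{j,i}+q_j(y^{(n-1)}_{j,i+1})$ when $n\ge3$. Recalling that $P_{j,m}=0$ for $m\ge N_j-1$, we get by induction
\[
y^{(n)}_{j,i}\equiv\bar w_{j,i}+P_{j,i+n-2},\qquad n\ge2,\quad2\le i\le N_j .
\]
It follows that $\theta^{(3)}_j\equiv\omega_j+P_{j,2}\equiv\omega_j+\omega_{j+1}$, which is the assertion for $n=3$. It also follows that
\[
\theta_j^{(n)}\equiv\omega_j-\lambda_j(n)V_j+c\,h_j\big(\theta^{(n-1)}_{j+1}\big),\qquad n\ge4 .
\]
We now use induction on $n$, for all $j$ at once. If $4\le n\le M_{j+1}$, then $\lambda_{j+1}(n-1)=1$. Since $\Omega_j\subset\Omega_{j+1}$, the induction hypothesis gives $\theta^{(n-1)}_{j+1}\equiv\omega_{j+1}+\omega_{j+2}$. Hence $c\,h_j(\theta^{(n-1)}_{j+1})\equiv V_j+\omega_{j+1}$, and the assertion follows.
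\end{proof}

\paragraph{Step 4.} We show that $V_j$ is hidden from the iterates that it moves.

In this step and the next, fix $j\ge1$ and $n$ with $M_j<n\le M_{j+1}$, so that $\eta_j\le\varepsilon_n^4$. Put $\tau=t_{j+1}$ and $V=V_j\one_{\{c>0\}}$. This variable involves only the noise in blocks $0$, $j+1$ and $j+2$, so it is $\F_\tau$-measurable. We claim that
\begin{equation}\label{unpredictable}
\E\big|\E[V\mid\F^{Y^{(n)}}_\tau]\big|\le2\eta_j .
\end{equation}

For $J\ge j+2$, let $\mathcal G_J$ be generated by the path of $Y^{(n)}$ on $[0,T/2]$ and its increments on $[t_J,\tau]$. By continuity of paths, these $\sigma$-algebras increase to $\F^{Y^{(n)}}_\tau$, up to null sets. On $\Omega_j$, Lemma~\ref{traj} gives $\theta^{(n)}_l\equiv\omega_l+\omega_{l+1}$ for every $l>j$. Therefore, on $\Omega_j$,
\[
V=\big\langle c\,h_j(\theta^{(n)}_{j+1})-\omega_{j+1}\big\rangle,\qquad
\omega_{j+1}\equiv\sum_{l=j+1}^{J-1}(-1)^{l-j-1}\theta^{(n)}_l+(-1)^{J-j-1}\omega_J .
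\]
So, outside the event in (\ref{bad}), $V$ equals
\[
V':=\one_{\{c>0\}}\big\langle X_J+(-1)^{J-j}\omega_J\big\rangle
\]
for some $\mathcal G_J$-measurable $X_J$. Note that $c=\gamma(z^{(n)})$ is also $\mathcal G_J$-measurable, and that $\E|V-V'|\le\eta_j$.

Use Girsanov's theorem to remove the drift of $Y^{(n)}$ on $[t_J,\tau]$. This gives a measure $\Q$, equal to $\p$ on $\F_{t_J}$, under which the increments of $Y^{(n)}$ on $[t_J,\tau]$ are independent of $\F_{t_J}$. By (\ref{small}), $\D{\p}{\Q}\le\eta_j^2/2$. The variable $\omega_J$ is $\F_{t_J}$-measurable and independent of $\F_{T/2}$. Hence under $\Q$ it is independent of $\mathcal G_J$, and it is still centred Gaussian with variance $N_Js_J^2$. By Pinsker's inequality, every $\mathcal G_J$-measurable $\phi$ with $|\phi|\le1$ satisfies
\[
|\E[\phi V]|\le2\eta_j+|\E_{\Q}[\phi V']|\le2\eta_j+\sup_{x\in\real}\big|\E\langle x+\omega_J\rangle\big| .
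\]
Keep $\phi$ fixed and let $J\to\infty$. The last term tends to zero, so $\E|\E[V\mid\mathcal G_J]|\le2\eta_j$ for every $J$. Martingale convergence now gives (\ref{unpredictable}).

\paragraph{Step 5.} We bound $D_n$.

We apply Proposition~\ref{hidden} with $Z=Y^{(n)}$, so that $u-f(\cdot,Z)=f^{(n-1)}-f^{(n)}$. We first examine this difference on the blocks $l$ with $1\le l<j$, of which there are none if $j=1$. Put
\[
x_i=\lambda_j(n)-\lambda_j(n-i),\qquad1\le i\le j .
\]
By monotonicity of $\{\varepsilon_m\}$,
\[
|x_i|\le\frac1{jA_j}\sum_{n-j<m\le n}\varepsilon_{m+j}\le\frac{\varepsilon_n}{A_j}.
\]
For $1\le l<j$ we have $n-j\ge N_l+5$. By Lemma~\ref{traj}, on $\Omega_j$,
\[
\theta^{(n-i)}_j\equiv\theta^{(n)}_j+Vx_i,\qquad 1\le i\le j .
\]
By Lemma~\ref{freeze} and (\ref{discrete}),
\begin{align*}
\theta_l^{(n-i)}-\theta_l^{(n)}&=c\,\big[h_l(\theta_{l+1}^{(n-i-1)})-h_l(\theta_{l+1}^{(n-1)})\big],&&1\le i\le l,\\
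F_{l,i}(y^{(n-1)})-F_{l,i}(y^{(n)})&=\one_{\{i=1\}}\,c\,\big[h_l(\theta_{l+1}^{(n-1)})-h_l(\theta_{l+1}^{(n)})\big],&&1\le i\le N_l .
\end{align*}
Since each $h_l$ is periodic, this is the recursion of Lemma~\ref{taylor} with $\vartheta_l=\theta^{(n)}_l$. Thus
\[
F_{l,i}(y^{(n-1)})-F_{l,i}(y^{(n)})=\one_{\{i=1\}}\,G_l(Vx)\qquad\text{on }\Omega_j\cup\{c=0\},
\]
both sides being zero when $c=0$.

Let $a_l$ be as in Lemma~\ref{taylor}. On the cell $k=(l,1)$, of length $|k|$, define $a(t)=b_k(t)a_l/(s_l\sqrt{|k|})$ for $1\le l<j$. Set $a(t)=0$ elsewhere. The number $a_l$ is a function of $c=\gamma(z^{(n)})$ and $\theta^{(n)}_{l+1},\dots,\theta^{(n)}_j$, so $a$ is progressively measurable for the filtration of $Y^{(n)}$. Since $\int_kb_k^2\,dt\le2|k|$ and $s_l\ge1$,
\[
\int_0^Ta^2dt\le2(j-1)\varepsilon_n^2/j^2\le\varepsilon_n^2 .
\]
We now estimate $r=f^{(n-1)}-f^{(n)}-Va$.
\begin{itemize}
\item On $[0,T/2]$ we have $r=0$, since $z^{(n-1)}=z^{(n)}$.
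\item On $(T/2,t_j]$ we have $a=0$, and $\int r^2dt\le4\eta_j^2$ by (\ref{small}).
\item On $[t_j,T]$ and on the event $\Omega_j\cup\{c=0\}$, Lemma~\ref{taylor} gives $\int r^2dt\le2(j-1)\varepsilon_n^4/j^4\le\varepsilon_n^4$.
\item On $[t_j,T]$ and on the remaining event, which has probability at most $\eta_j$, we have $\int r^2dt\le8\eta_1^2+2\varepsilon_n^2\le10$ by (\ref{small}).
\end{itemize}
Altogether $\E\int_0^Tr^2dt\le15\,\varepsilon_n^4$. Proposition~\ref{hidden} and (\ref{unpredictable}) give
\[
D_n\le2\varepsilon_n^4+2\eta_j\varepsilon_n^2+45\,\varepsilon_n^4\le50\,\varepsilon_n^4 .
\]
This covers every $n>M_1$. For $n\le M_1$, (\ref{easy}) and (\ref{small}) give $D_n\le2\eta_1^2\le2\varepsilon_n^4$. Hence $D_n\le d_n$ for all $n\ge1$.

\paragraph{Step 6.} We show that there is no strong solution.

Let $Y$ be any solution, and now write $y=y(Y)$, so that $y=w+F(y)$. Then $z=\Lambda_3(\zeta)$. The event $S=\{c=1\}$ has positive probability, and on it $(\alpha,\beta,\gamma)(z)=(0,1,1)$.

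Given the past at the left endpoint of its cell, $y_{l,i}$ is Gaussian with variance $s_l^2$. Fix $j\ge1$, and consider the event that for some $l\ge j$, either $\theta_{l+1}\in\cN_{2^{-l}}$ or some $y_{l,i}\in\cN_{\sigma_l}$. Its probability is at most
\[
\sum_{l\ge j}\big(2^{1-l}+2N_l\sigma_l\big)\le6\cdot2^{-j}.
\]
On $S$ and outside this event, (\ref{F}) gives $\theta_l\equiv\omega_l+\theta_{l+1}$ for all $l\ge j$. Hence, for every $J>j$,
\[
\theta_j\equiv\omega_j+\dots+\omega_{J-1}+F_{J,1}(y)+w_{J,1}.
\]
Let $\phi$ be a complex function of the path of $W$ on $[0,T/2]$ and its increments on $[t_J,T]$, with $|\phi|\le1$. The variable $w_{J,1}$ is independent of $(\phi,\one_S,\omega_j,\dots,\omega_{J-1},F_{J,1}(y))$. Therefore
\[
\big|\E\big[\one_S\,\phi\,e^{2\pi\ii\theta_j}\big]\big|\le12\cdot2^{-j}+e^{-2\pi^2s_J^2}.
\]
Letting $J\to\infty$ and using martingale convergence as in Step 4, we get the bound $12\cdot2^{-j}$ for every $\F^W_T$-measurable $\phi$ with $|\phi|\le1$. (An independent message, which $f$ ignores, can be included among the arguments of $\phi$ without change.) If $Y$ were strong, we could take $\phi=e^{-2\pi\ii\theta_j}$. This would give $\p(S)\le12\cdot2^{-j}$ for every $j$, which is false.

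To treat subsequences we need $D_n\to0$. This is automatic if $d_n\to0$. Otherwise, replace $d_n$ by $d_n/n$ before Step 1, which preserves both hypotheses on the sequence. By the proof of Theorem~\ref{equiv}, the limit in probability of a subsequence of $\{Y^{(n)}\}$ would be a strong solution, so there is no such subsequence.

The H\"older continuity in 2) comes from a particular choice of the numbers $s_j$ in (\ref{scale}), which is made in Appendix~\ref{app-holder}. \qed

\section{Application in Information Theory}\label{info}

Equation (\ref{sde}) describes a Gaussian channel with feedback, with message $\xi$, encoder $f$ and output $Y$. Its mutual information is
\[
I_T(\xi;Y)=\D{\mu_{\xi,Y}}{\mu_\xi\times\mu_Y}.
\]
This depends only on $\mu_{\xi,Y}$, so it is defined whether or not a strong solution exists. For Lipschitz encoders, its approximation by $I_T(\xi;Y^{(n)})$ is the subject of~\cite[Theorem 4.1]{NgHan}. Mutual information is in general only lower semicontinuous under weak convergence. Along Picard's iteration, weak convergence is enough.

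\begin{theorem}
Suppose that $f$ satisfies \textbf{(G)} and that $\mu_{\xi,Y^{(n)}}\to\mu_{\xi,Y}$ weakly. Then
\[
I_T\big(\xi;Y^{(n)}\big)\to I_T(\xi;Y)\qquad\text{and}\qquad\D{\mu_{Y^{(n)}}}{\mu_W}\to\D{\mu_Y}{\mu_W}.
\]
If $f$ is bounded, then for all $n\ge1$,
\[
\big|I_T\big(\xi;Y^{(n)}\big)-I_T(\xi;Y)\big|\le C\sqrt{D_n},
\]
where $C$ depends only on $\sup|f|$ and $T$.
\end{theorem}

\begin{proof}
By the chain rule,
\[
I_T\big(\xi;Y^{(n)}\big)+\D{\mu_{Y^{(n)}}}{\mu_W}=\D{\mu^{(n)}}{\nu}=D_n+\mu^{(n)}(\cM+\cE/2).
\]
By Theorem~\ref{equiv} and (\ref{moments}), the right side tends to the finite number
\[
\mu(\cM+\cE/2)=\D{\mu}{\nu}=I_T(\xi;Y)+\D{\mu_Y}{\mu_W}.
\]
Relative entropy is jointly weakly lower semicontinuous, so each of the two summands has lower limit at least its counterpart for $Y$. As the sum converges, so does each summand.

Now let $f$ be bounded. Choose a non-anticipative $\bar f$ with $|\bar f|\le\sup|f|$ and $\bar f(t,Y)=\E[f(t,\xi,Y)\mid\F^Y_t]$. By~\cite[Chapter 7]{LS}, the information density is
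\[
\iota:=\log\frac{d\mu}{d(\mu_\xi\times\mu_Y)}=\int_0^T(f-\bar f)\,d\psi-\frac12\int_0^T(f^2-\bar f^2)\,dt .
\]
Its second moments under $\mu$ and $\mu^{(n)}$ are bounded in terms of $\sup|f|$ and $T$. Moreover,
\[
I_T\big(\xi;Y^{(n)}\big)-I_T(\xi;Y)=D_n-\D{\mu_{Y^{(n)}}}{\mu_Y}+\big(\mu^{(n)}-\mu\big)(\iota),
\]
and $0\le\D{\mu_{Y^{(n)}}}{\mu_Y}\le D_n\le2T\sup f^2$. The bound follows from (\ref{hellinger}).
\end{proof}

\section*{Appendices}
\appendix

\section{Proof of Proposition~\ref{hidden}}\label{app-hidden}

Put $\hat V_t=\E[V\mid\F^Z_t]$ and $\mathcal R=\E\int_0^Tr^2dt$. By (\ref{ent-Y}) and Jensen's inequality,
\begin{equation}\label{first}
\D{\mu_Z}{\mu_Y}\le\E\int_0^Ta^2(t)\hat V_t^2\,dt+\mathcal R\le\E\int_0^Ta^2(t)\hat V_T^2\,dt+\mathcal R\le\varepsilon^2\,\E\hat V_T^2+\mathcal R .
\end{equation}
Let $v=u-f(\cdot,Z)$, and define $\Q$ by
\[
\frac{d\Q}{d\p}=\exp\Big(-\int_\tau^Tv\,dW-\frac12\int_\tau^Tv^2dt\Big).
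\]
Then $\Q=\p$ on $\F_\tau$, and
\[
2\,\D{\p}{\Q}=\E\int_\tau^Tv^2dt\le2\varepsilon^2+2\mathcal R .
\]
Under $\Q$, the process $Z$ has drift $f(t,Z)$ on $[\tau,T]$. By Girsanov's theorem, its conditional law given $\F_\tau$ is that of a Brownian continuation of $Z|_{[0,\tau]}$, weighted by $\exp(\int_\tau^Tf\,d\psi-\frac12\int_\tau^Tf^2dt)$. This law depends only on $Z|_{[0,\tau]}$. Hence
\[
\E_{\Q}[V\mid\F^Z_T]=\E_{\Q}[V\mid\F^Z_\tau]=\hat V_\tau .
\]
Apply Pinsker's inequality to the conditional laws of $V$ given $Z$ under $\p$ and $\Q$, and average under $\p$. By the chain rule for relative entropy,
\[
\E\big(\hat V_T-\hat V_\tau\big)^2\le2\,\D{\p}{\Q}\le2\varepsilon^2+2\mathcal R .
\]
Thus $\E\hat V_T^2=\E\hat V_\tau^2+\E(\hat V_T-\hat V_\tau)^2\le\E|\hat V_\tau|+2\varepsilon^2+2\mathcal R$. Inserting this in (\ref{first}) and using $\varepsilon\le1$ proves the proposition. \qed

\section{Proof of Lemma~\ref{taylor}}\label{app-taylor}

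The functions $\delta_{l,i}$ and $G_l$ are smooth, vanish at $x=0$, and involve only $c,\vartheta_{l+1},\dots,\vartheta_j$ and $x$. Let $H=2^jK$, so that $|h_l'|\le H$ and $|h_l''|\le H^2$ for $l<j$. Restrict the functions to a line $\{v\bar x:v\in\real\}$ with $\max_i|\bar x_i|\le1$.

We claim that at level $l$ their first and second derivatives in $v$ are bounded by $(2H)^{j-l}$ and $(2H)^{2(j-l)}$ respectively. This holds for $\delta_{j,i}$. If the bounds at level $l+1$ are $\Theta$ and $\Theta^2$, the chain rule gives at level $l$ the bounds $2H\Theta$ and
\[
2H^2\Theta^2+2H\Theta^2\le(2H\Theta)^2 .
\]
This proves the claim. Since $(2H)^{j}=A_j/j$, both estimates in the lemma follow from Taylor's formula. \qed

\section{H\"older Continuity of the Drift}\label{app-holder}

Suppose that $\inf_nn^\rho d_n>0$ with $\rho<4$. Then $\varepsilon_n\ge c_1n^{-\rho/4}$ for some $c_1>0$. For an integer $N\ge2(M_j+j)$,
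\[
\sum_{M_j<m\le N}\varepsilon_{m+j}\ge\frac N2\,\varepsilon_{2N}\ge c_2N^{1-\rho/4},
\]
with $c_2>0$ independent of $j$. Hence
\[
N_j\le2(M_j+j)+(jA_j/c_2)^{4/(4-\rho)}+1 .
\]
Since $A_j\le2^{O(j^2)}$ and $M_{j+1}=N_j+j+5$, it follows that $N_j$, $M_{j+1}$, $1/\eta_j$ and $1/\sigma_j$ are all at most $2^{O(j^2)}$. We can therefore satisfy (\ref{scale}) with $s_j=s_0\,2^{j^3}$, for a large constant $s_0$.

By (\ref{F}), $F_{j,i}$ depends only on the coordinates in blocks $0$, $j$, $j+1$ and $j+2$. Its supremum, and its Lipschitz constant for the maximum norm of these coordinates, are at most $2^{O(j^2)}$. Each of these coordinates is a Lipschitz function of $\psi$ with constant at most $2^{O(j^2)}s_{j+2}$. So by (\ref{drift}), for $t$ in block $j\ge1$ and $0<\upsilon<1$,
\begin{align*}
|f(t,\psi)-f(t,\tilde\psi)|&\le2^{O(j^2)}s_j^{-1}\min\big\{1,\ s_{j+2}\|\psi-\tilde\psi\|_t\big\}\\
&\le2^{O(j^2)-j^3+\upsilon(j+2)^3}\,\|\psi-\tilde\psi\|_t^{\upsilon}.
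\end{align*}
The constant on the right is bounded in $j$. On block $0$ the drift is bounded and uniformly Lipschitz. Hence $f$ is H\"older continuous in $\psi$ of order $\upsilon$, uniformly in $t$, for every $\upsilon<1$. \qed

\end{document}
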